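\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{A Simple Proof of the Regret Bounds for Online Learning
using EKF and ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a simple proof of the regret bounds obtained by Frascati and
Bemporad for their combination of extended Kalman filtering (EKF) with the
alternating direction method of multipliers (ADMM). We read the primal updates
as a single chain of proximal steps, along which the distances to the best
parameter vector in hindsight telescope whatever the multipliers are. The dual
update is needed only once, to recognize a perfect square. The bounds on the
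objective regret and on the constraint violation then follow from one
inequality, under the original assumptions and with the original constants.
The argument also shows that both bounds still hold if the multiplier is
saturated, discounted, or reset.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
Models that are adapted in real time often have to stay sparse or to respect
bounds on their coefficients, and such requirements are expressed by
{\it non-smooth regularizers}. Frascati and Bemporad~\cite{FB} handle them by
inserting iterations of the alternating direction method of multipliers
(ADMM)~\cite{Boyd} into the correction step of the extended Kalman filter
(EKF). Their main theorem concerns linear time-varying models and convex
regularizers. It states that, over $N$ samples, both the objective regret and
the accumulated constraint violation of this EKF-ADMM method are
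$\mathcal{O}(\sqrt N)$.

Bounds of this kind go back to Wang and Banerjee~\cite{WB}, who analyzed
online ADMM with a fixed proximal term. The proof in~\cite{FB} adapts their
calculation to a varying covariance matrix, and is the shortest earlier proof
of the theorem that we know of. Zhang et al.~\cite{Zhang} treat a more general
semi-proximal scheme, for non-increasing proximal weights, by a considerably
longer argument. In~\cite{FB,WB} the dual update is substituted into the
optimality conditions of the two subproblems at the outset, and most of the
algebra that follows serves to remove the cross terms created by this
substitution.

The contribution of this work is a proof that never makes the substitution.
We apply one textbook inequality to each subproblem as it stands and add up
the results. The right-hand sides telescope, the multiplier terms form a
perfect square, and both bounds are read off the sum.

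The tools are not new. The textbook inequality is the three-point inequality
of proximal minimization~\cite[Lemma~3.2]{CT}. Chaining it over consecutive
proximal steps is the basis of Bertsekas's analysis of incremental
methods~\cite{Bert}, and adding two instances of it is how Chambolle and
Pock~\cite{CP} analyze their primal-dual algorithm. The closest idea is due to
Sabach and Teboulle~\cite[Definition~3.1 and Lemma~4.1]{ST}, who study batch
Lagrangian methods, ADMM included, by first bounding the primal update for an
arbitrary multiplier and only then using the dual update. What we add is the
observation that, for EKF-ADMM, this primal bound is just the three-point
inequality written twice, and that it already contains both regrets.

Section~\ref{sec:EKF} recalls the algorithm, and Section~\ref{sec:chain}
rewrites it as a chain of proximal steps. Section~\ref{sec:regret} states the
regret bounds and compares the two proofs, and Section~\ref{sec:conclusions}
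concludes. The proof of the theorem is in Appendix~\ref{app:proof}. It does
not rely on any of the cited results.

\subsection{Notation}
The Euclidean norm of a vector $v$ is $\norm{v}$. For any symmetric matrix
$W$, possibly indefinite, we write $\norm{v}_W^2=v^TWv$. The relations
$W\succ0$ and $W\succeq0$ mean that $W$ is symmetric and positive definite or
semidefinite, respectively. A sum $\sum_k$ without limits runs over
$k=0,\dots,N-1$.

\section{EKF-ADMM for online model learning}
\label{sec:EKF}
The parameter vector $x\in\mathbb{R}^{n_x}$ of the model $y_k=C_kx$ is to be
learned from measurements $y_k^m$, $k=0,\dots,N-1$. Sample $k$ defines the
convex loss
\[
f_k(x)=\tfrac12\norm{y_k^m-C_kx}^2_{R_k^{-1}},\qquad R_k\succ0,
\]
and the regularizer $g:\mathbb{R}^{n_x}\to\mathbb{R}\cup\{+\infty\}$ is
closed, proper, and convex.

The theorem concerns~\cite[Algorithm~2]{FB}, which performs one ADMM iteration
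per sample and freezes the covariance matrix after $k_n\le N$ steps. Given
$\rho,\eta>0$, $x_0$, and $P_0\succ0$, it starts from\footnote{The input line
of~\cite[Algorithm~2]{FB} prints $\nu_1=x_0$. The first iteration needs
$\nu_0$, and the proof given there uses $\nu_0=x_0$.}
$\nu_0=x_0$, $w_0=0$, and computes for $k=0,\dots,N-1$
\begin{subequations}
\label{eq:alg}
\begin{align}
x_{k+1}&=\argmin_x\ f_k(x)+w_k^T(x-\nu_k)\nonumber\\
&\qquad+\tfrac\rho2\norm{x-\nu_k}^2
 +\tfrac\eta2\norm{x-x_k}^2_{P_k^{-1}}\label{eq:x}\\
\nu_{k+1}&=\argmin_\nu\ g(\nu)+w_k^T(x_{k+1}-\nu)\nonumber\\
&\qquad+\tfrac\rho2\norm{\nu-x_{k+1}}^2\label{eq:nu}\\
w_{k+1}&=w_k+\rho(x_{k+1}-\nu_{k+1}).\label{eq:w}
\end{align}
\end{subequations}
For $k<k_n$ the covariance follows the Kalman recursion
\[
P_{k+1}=Q_k+(P_k^{-1}+C_k^TR_k^{-1}C_k+\rho I)^{-1}
\]
with $Q_k\succ0$, and for $k\ge k_n$ one sets $P_{k+1}=P_k$. In particular,
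$P_k\succ0$ for all $k$.

\section{EKF-ADMM as a chain of proximal steps}
\label{sec:chain}
Up to additive constants in the costs, \eqref{eq:x} is a proximal step on
$f_k(x)+w_k^Tx$ with centers $\nu_k$ and $x_k$, and~\eqref{eq:nu} is a
proximal step on $g(\nu)-w_k^T\nu$ with center $x_{k+1}$. Hence each point of
the chain
\begin{equation}
\nu_0\to x_1\to\nu_1\to x_2\to\cdots\to x_N\to\nu_N
\label{eq:chain}
\end{equation}
has its predecessor as a center, always with the same weight $\rho$. The
multiplier only adds a linear function to $f_k$ and subtracts it from $g$.
Every link of~\eqref{eq:chain} is therefore covered by the three-point
inequality (see~\cite[Lemma~3.2]{CT} or~\cite[Proposition~2.1(b)]{Bert}),
which we prove for completeness.

\begin{lemma}
\label{lem:three}
Let $\varphi:\mathbb{R}^{n_x}\to\mathbb{R}\cup\{+\infty\}$ be convex, and let
$v$ minimize $J(x)=\varphi(x)+\frac12\sum_i\norm{x-c_i}^2_{W_i}$, for finitely
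many centers $c_i$ and weights $W_i\succeq0$. Then, whenever
$\varphi(u)<+\infty$,
\begin{equation}
\begin{aligned}
&\varphi(v)-\varphi(u)+\tfrac12\sum_i\norm{v-c_i}^2_{W_i}\\
&\qquad\le\tfrac12\sum_i
 \big(\norm{c_i-u}^2_{W_i}-\norm{v-u}^2_{W_i}\big).
\end{aligned}
\label{eq:three}
\end{equation}
\end{lemma}
\textbf{Proof.} With $q(x)=\frac12\sum_i\norm{x-v}^2_{W_i}$, the claim is
$J(v)+q(u)\le J(u)$. The function $J-q$ is $\varphi$ plus an affine function,
so it is convex. For $0<t<1$, its value at $v+t(u-v)$ is thus at most
$(1-t)J(v)+t(J(u)-q(u))$. That value is also at least $J(v)-t^2q(u)$, because
$v$ minimizes $J$. Hence $J(v)+(1-t)q(u)\le J(u)$, and we let
$t\to0$.\hfill$\Box$

\section{Regret analysis}
\label{sec:regret}
Let $x^\star$ minimize $\sum_k(f_k(x)+g(x))$. This is the comparator
of~\cite{FB}, where it is written as a pair $(x^\star,\nu^\star)$ constrained
by $\nu^\star=x^\star$. The objective and constraint regrets are
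\begin{align*}
R_f(N)&=\sum_k\big(f_k(x_k)+g(\nu_k)-f_k(x^\star)-g(x^\star)\big),\\
R_c(N)&=\sum_k\norm{x_{k+1}-\nu_k}^2.
\end{align*}
The next statement is~\cite[Theorem~4.1]{FB}.

\begin{theorem}
\label{thm:regret}
Suppose that the iterates~\eqref{eq:alg} satisfy the following conditions.
\begin{enumerate}
\item[A1.] There are constants $\alpha,G_f,D_x,D_\nu,F>0$ with, for
$k=0,\dots,N-1$,
\begin{enumerate}
\item[(a)] $\norm{v}^2_{P_k^{-1}}\ge\alpha\norm{v}^2$ for all $v$;
\item[(b)] $\norm{\nabla f_k(x_k)}\le G_f$;
\item[(c)] $\frac12\norm{x^\star}^2_{P_k^{-1}}\le D_x^2$ and
$\norm{x^\star}^2\le D_\nu$;
\item[(d)] $f_k(x_{k+1})+g(\nu_{k+1})-f_k(x^\star)-g(x^\star)\ge-F$.
\end{enumerate}
\item[A2.] $\frac12\sum_{k=1}^{k_n}
\norm{x_k-x^\star}^2_{P_k^{-1}-P_{k-1}^{-1}}\le M_{k_n}$ for some
$M_{k_n}\ge0$.
\item[A3.] $x_0=0$, $g(0)=0$, and $g\ge0$.
\end{enumerate}
Then the choice $\eta=\frac{G_f\sqrt N}{D_x\sqrt{2\alpha}}$, $\rho=\sqrt N$
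gives
\begin{subequations}
\label{eq:bounds}
\begin{align}
R_f(N)&\le\frac{\sqrt ND_\nu}{2}+\frac{G_fD_x\sqrt N}{\sqrt{2\alpha}}
\nonumber\\
&\qquad+\frac{G_f\sqrt N(D_x^2+M_{k_n})}{D_x\sqrt{2\alpha}},\label{eq:Rf}\\
R_c(N)&\le2F\sqrt N+D_\nu
+\frac{2G_f(D_x^2+M_{k_n})}{D_x\sqrt{2\alpha}}.\label{eq:Rc}
\end{align}
\end{subequations}
\end{theorem}
\textbf{Proof.} The proof is given in Appendix~\ref{app:proof}.\hfill$\Box$

\begin{corollary}
\label{cor:dual}
Theorem~\ref{thm:regret} remains true if~\eqref{eq:w} is replaced by any rule
such that
$\norm{w_{k+1}}\le\norm{w_k+\rho(x_{k+1}-\nu_{k+1})}$.
\end{corollary}
\textbf{Proof.} The proof uses~\eqref{eq:w} only to show that the left-hand
side of~\eqref{eq:square} is nonnegative. Under the new rule, its $k$th term
is at least $(\norm{w_{k+1}}^2-\norm{w_k}^2)/(2\rho)$, and these differences
add up to $\norm{w_N}^2/(2\rho)\ge0$.\hfill$\Box$

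For example, an embedded implementation may clip the entries of the multiplier
to an interval containing zero, scale it by a factor in $[0,1]$, or reset it
to zero at arbitrary times. The bounds~\eqref{eq:bounds} hold as long as the
resulting iterates satisfy A1--A3.

\subsection{Comparison with the existing proof}
Following~\cite{WB}, the proof in~\cite{FB} expresses $\nabla f_k(x_{k+1})$
and a subgradient of $g$ at $\nu_{k+1}$ in terms of $w_{k+1}$. This brings
$\nu_{k+1}$ into the analysis of~\eqref{eq:x}, a subproblem in which it does
not occur, through the cross term
$\rho(\nu_k-\nu_{k+1})^T(x_{k+1}-x^\star)$. A four-point identity turns that
term into four squares. One of them has the wrong sign, and a second identity
absorbs it into $\norm{w_k}^2-\norm{w_{k+1}}^2$. A third identity deals with
the term weighted by $P_k^{-1}$. The outcome is then summed twice, once for
each regret.

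In Appendix~\ref{app:proof} the cross term never arises, so there is no
four-point identity and no square of the wrong sign. No optimality condition
or subgradient is needed either. The argument consists of two instances of
Lemma~\ref{lem:three}, one summation, and the expansion of one square. Nothing
is lost on the way, which is why the constants agree. Only the closing
estimates, which use A1.d for $R_c(N)$ and pass from $(x_{k+1},\nu_{k+1})$
back to $(x_k,\nu_k)$ for $R_f(N)$, are kept from~\cite{FB,WB}. The second of
these is standard in composite online learning~\cite{Duchi}.

\section{Conclusions}
\label{sec:conclusions}
We have derived the two regret bounds of EKF-ADMM, with unchanged assumptions
and constants, by adding three-point inequalities along the chain of primal
iterates. The dual update only has to keep one sum nonnegative, so it can be
modified in several ways at no cost in the bounds. As in~\cite{FB}, the
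analysis covers convex problems and one ADMM iteration per sample. Running
several iterations only makes the chain longer, but the terms weighted by
$P_k^{-1}$ no longer telescope, and we leave that case for future work.

\appendix
\section{Proof of Theorem~\ref{thm:regret}}
\label{app:proof}
Measure the distance to $x^\star$ by $a(v)=\frac\rho2\norm{v-x^\star}^2$ and
$b_k(v)=\frac\eta2\norm{v-x^\star}^2_{P_k^{-1}}$. Put
$d_k=x_{k+1}-\nu_{k+1}$ and
$m_k=\frac\eta2\norm{x_{k+1}-x_k}^2_{P_k^{-1}}$, and let $\Delta_k$ be the
left-hand side of A1.d. Lemma~\ref{lem:three} with $u=x^\star$, applied
to~\eqref{eq:x} and to~\eqref{eq:nu}, reads
\begin{align}
&f_k(x_{k+1})-f_k(x^\star)+w_k^T(x_{k+1}-x^\star)\nonumber\\
&\qquad+\tfrac\rho2\norm{x_{k+1}-\nu_k}^2+m_k\nonumber\\
&\quad\le a(\nu_k)-a(x_{k+1})+b_k(x_k)-b_k(x_{k+1}),\label{eq:stepx}\\[1ex]
&g(\nu_{k+1})-g(x^\star)-w_k^T(\nu_{k+1}-x^\star)
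 +\tfrac\rho2\norm{d_k}^2\nonumber\\
&\quad\le a(x_{k+1})-a(\nu_{k+1}).\label{eq:stepnu}
\end{align}
Add these inequalities over all $k$. Since $w_k=\rho\sum_{j<k}d_j$
by~\eqref{eq:w}, the terms in $w_k$ and $d_k$ form a perfect square,
\begin{equation}
\sum_k\big(w_k^Td_k+\tfrac\rho2\norm{d_k}^2\big)
=\tfrac\rho2\Big\lVert\sum_kd_k\Big\rVert^2\ge0,
\label{eq:square}
\end{equation}
and can be dropped. The right-hand sides telescope. After discarding
$-a(\nu_N)-b_N(x_N)\le0$, what remains of them is
\[
a(\nu_0)+b_0(x_0)+\sum_{k=1}^{N}\big(b_k(x_k)-b_{k-1}(x_k)\big).
\]
Here $\nu_0=x_0=0$ and the terms with $k>k_n$ vanish, so by A1.c and A2 this
is at most $B=\frac\rho2D_\nu+\eta(D_x^2+M_{k_n})$. Therefore
\begin{equation}
\sum_k(\Delta_k+m_k)+\tfrac\rho2R_c(N)\le B.
\label{eq:master}
\end{equation}

Since $\Delta_k\ge-F$ and $m_k\ge0$, inequality~\eqref{eq:master} gives
$R_c(N)\le2(NF+B)/\rho$. For the stated $\rho$ and $\eta$, this
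is~\eqref{eq:Rc}.

Finally, convexity of $f_k$, A1.b, Young's inequality, and A1.a give
\[
f_k(x_k)-f_k(x_{k+1})\le G_f\norm{x_{k+1}-x_k}
\le m_k+\frac{G_f^2}{2\alpha\eta}.
\]
Also $\sum_kg(\nu_k)\le\sum_kg(\nu_{k+1})$, because
$g(\nu_0)=0\le g(\nu_N)$ by A3. Hence, by~\eqref{eq:master},
\[
R_f(N)\le\sum_k(\Delta_k+m_k)+\frac{NG_f^2}{2\alpha\eta}
\le B+\frac{NG_f^2}{2\alpha\eta}.
\]
For the stated $\rho$ and $\eta$, this is~\eqref{eq:Rf}.\hfill$\Box$

\end{document}
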